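\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mse}{\texttt{mse}}
\allowdisplaybreaks

\begin{document}

\title{Timely Estimation Using a Fixed One-Bit Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Ornstein-Uhlenbeck process is tracked by a sensor that has {\it no memory} and {\it no feedback}, and that applies the same quantizer to every sample. The receiver has a fixed {\it processing} time and may use everything it has received. It is shown that {\it one bit per sample} is then order-optimal. An explicit binary labeling of a uniform grid, sent with a repetition code over any discrete memoryless channel of positive capacity, attains a mean square error within a universal (though very large) constant factor of the best causal scheme with signal-independent timing, even one with transmitter memory and perfect feedback. The same labeling works for every mean-reversion rate $\theta\geq0$, including the Wiener case. In contrast, quantizers with interval cells, whose indices are sent in codewords of at least as many bits, lose a factor of order $\log(1/\theta)$ as $\theta\to0$. For a noiseless channel and a slow process of diffusion coefficient $\sigma^2$ sampled with period $T$, the steady state error of the best fixed $\ell$-bit quantizer at the sampling instants is also found: it is asymptotic to $\frac{4\ln2}{3}\,\ell\,2^{-2\ell}\sigma^2T$ as $\ell\to\infty$.
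\end{abstract}

\section{Introduction}

Studies of remote estimation have shown that the minimum mean square error (MMSE) of a Wiener or Ornstein-Uhlenbeck (OU) process, under signal-independent sampling, is an increasing function of the {\it age-of-information} (AoI) \cite{sun-wiener,ornee-ou}. The reason is that an {\it analog} sample of a Markov process makes all older samples useless. A {\it quantized} sample does not. This work asks how many bits per sample are needed once the receiver keeps its old messages and the quantizer is designed with that in mind, while the transmitter stays as simple as possible.

Several lines of work track such processes using more capable transmitters. Predictive schemes send innovations, and rely on a noiseless channel \cite{guo-kostina} or on acknowledgments \cite{khina}. Anytime codes need no feedback, but encode the past of the source \cite{sahai-unstable}. The nearly memoryless observers of \cite{sahai-anytime} and the trajectory codes of \cite{ostrovsky} encode only the current state, but use a labeling of the states that {\it changes with time}. Modulo quantizers \cite{ericson,ordentlich} are both memoryless and time-invariant, but an unwrapping error propagates, and the distortion in \cite{ordentlich} is measured conditionally on there being none. We know of no earlier memoryless, time-invariant, finite-rate encoder that is proved to track a Wiener process with bounded mean square error, even over a noiseless channel.

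The closest works to this one are those of Arafa, Banawan, Seddik and Poor \cite{arafa-isit,arafa-journal}. There, each OU sample passes through an $\ell$-bit MMSE quantizer and is sent in a codeword of $n\geq\ell$ bits, using {\it infinite incremental redundancy} (IIR) or {\it fixed redundancy} (FR). The receiver uses the latest decoded message only. For FR, a {\it just-in-time} schedule that needs no feedback is shown to be optimal, and the best $\ell$ is found numerically to grow as the process slows down. It is noted in \cite[footnote~3]{arafa-journal} that older messages might improve the estimate. The effect that this has on the choice of quantizer is not considered.

In this work, we keep the just-in-time FR transmitter, let the quantizer be any fixed map, and let the receiver use its history. Our main result is that $\ell$ then need not grow at all: {\it one bit per sample and a repetition code come within a universal constant factor of every causal scheme with signal-independent timing.} This holds at each time instant, for all process parameters, all processing times, and all discrete memoryless channels of positive capacity (Theorem~\ref{thm_one}). Our constant is very large, so the result concerns scaling and is not a practical design. For a slow process and a noiseless channel, we also find the exact high-resolution error of fixed quantizers (Theorem~\ref{thm_hr}). We finally show that receiver memory alone is not enough: with interval cells and $n\geq\ell$, a logarithmic factor is lost (Theorem~\ref{thm_int}).

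Both constructions rest on one explicit two-coloring of the line, from whose noisy record the current position of the process can be read with bounded error (Theorem~\ref{thm_loc}). This reverses the {\it scenery reconstruction} problem \cite{matzinger-rolles,hollander}, in which the coloring is the unknown. It also differs from tracking a walk from noisy images \cite{kim}, where every site is observed at every step. We borrow two known ideas: nested periodic position codes, see, e.g., \cite{mathis}, and sigma-delta rounding \cite{gray-sd}, which we apply in space instead of time.

\section{System Model and MMSE Estimation}

The source satisfies $dX_t=-\theta X_t\,dt+\sigma\,dW_t$ with $X_0=0$, where $W_t$ is a Wiener process, $\sigma>0$ and $\theta\geq0$. We read $1/\theta$ as $\infty$ when $\theta=0$. Given the path up to time $t$, $X_{t+u}$ is Gaussian with mean $e^{-\theta u}X_t$ and variance $v(u)\triangleq\sigma^2\int_0^ue^{-2\theta r}dr$, and
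\begin{align}\label{eq_v}
0.43\,\sigma^2\min\{u,1/\theta\}\leq v(u)\leq\sigma^2\min\{u,1/\theta\}.
\end{align}

The channel is discrete and memoryless, with finite alphabets and transition probabilities $\Gamma(y|b)$. As in \cite{arafa-isit}, a channel use takes $T_b>0$ time units and receiver processing takes $\beta\geq0$ time units. The channel enters our bounds only through
\begin{align}\label{eq_H}
H\triangleq\max_{b,b'}\Big(1-\sum_y\sqrt{\Gamma(y|b)\Gamma(y|b')}\Big).
\end{align}
We assume $H>0$, which is equivalent to positive capacity.

A {\it fixed $\ell$-bit quantizer} is a measurable map $q$ from $\mathbb{R}$ to a set of at most $2^\ell$ messages. Its cells $q^{-1}(\cdot)$ need not be intervals. In the just-in-time FR scheme of \cite{arafa-isit} with codeword length $n$, the $i$th sample, $i\geq1$, is acquired at time $S_i$ and becomes usable at time $D_i$, where
\begin{align}\label{eq_jit}
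T\triangleq\max\{\beta,nT_b\},\qquad S_i=iT,\qquad D_i=S_i+nT_b+\beta.
\end{align}
The $i$th codeword is a fixed function of $q(X_{S_i})$. Our receiver uses the MMSE estimate
\begin{align}\label{eq_est}
\hat X_t=\E\left[X_t\,\big|\,\text{channel outputs of all codewords with }D_i\leq t\right].
\end{align}
It is not told which codewords were corrupted. For any scheme, we write $\mse(t)\triangleq\E[(X_t-\hat X_t)^2]$.

Our benchmark is the class of all {\it causal schemes with signal-independent timing}. In such a scheme, the two ends share a random variable $\Omega$ that is independent of the source and the channel noise. The $j$th channel use occupies $[t_j,t_j+T_b)$, with $t_1\geq0$ and $t_{j+1}\geq t_j+T_b$. The time $t_j$ is a function of $\Omega$ and the earlier channel outputs. The input is a function of these and of the whole path $(X_u,\,u\leq t_j)$. The estimate $\hat X_t$ is a function of $\Omega$ and the outputs with $t_j+T_b+\beta\leq t$. This class allows predictive quantization, anytime codes, IIR and FR with acknowledgments computed from the outputs, and waiting policies driven by the feedback.

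\section{Problem Formulation: Fixed Quantizers}

We measure what is lost by using a fixed quantizer through two problems. The first is the unrestricted benchmark
\begin{align}\label{opt_all}
\mse^*(t)\triangleq\inf\ \mse(t),
\end{align}
where the infimum is over causal schemes with signal-independent timing. We seek a single fixed-quantizer scheme that is within a constant factor of $\mse^*(t)$ for all $t$, and hence also in long term average. This is done in Section~\ref{sec_one}.

The second problem isolates quantization. For a sampling period $T$, and with messages delivered without error or delay, it is
\begin{align}\label{opt_q}
\inf_{q}\quad d_i(q)\triangleq\E\left[\mathrm{Var}\left(X_{iT}\,\big|\,q(X_T),\dots,q(X_{iT})\right)\right],
\end{align}
where the infimum is over fixed $\ell$-bit quantizers. When only the latest message is used, the steady state error is modeled in \cite{arafa-isit} as $2^{-2\ell}\sigma^2/2\theta$, which diverges as $\theta\to0$. We solve problem (\ref{opt_q}) for large $\ell$ and small $\theta$ in Section~\ref{sec_hr}.

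\begin{remark}\label{rmk_scale}
The process $X_{tT}/(\sigma\sqrt T)$ is an OU process with parameters $\theta T$ and $1$. In Sections~\ref{sec_loc} and~\ref{sec_hr}, the proofs therefore take $\sigma=T=1$.
\end{remark}

\section{The Labeling: Locating the Process from Its Record}\label{sec_loc}

Let $R\triangleq2^{12}$, $a_k\triangleq2^{-k-2}$, and $M_m\triangleq2^{34m}$ for $m\geq0$. For $m,k\geq1$ define
\begin{align}
&A_{2m-1}(x)\triangleq2+\cos\frac{2\pi x}{M_m},\qquad A_{2m}(x)\triangleq2+\sin\frac{2\pi x}{M_m},\\
&\phi_k(x)\triangleq A_k(x)\cos\frac{x}{R^k},\qquad\phi\triangleq\sum_{k\geq1}a_k\phi_k.
\end{align}
Thus $\phi$ is a sum of carriers, and the envelopes of carriers $2m-1$ and $2m$ together determine $x$ modulo $M_m$. Since $|\phi|\leq3/4$, the function $\Phi(x)\triangleq\frac12\int_0^x(1+\phi)$ increases by an amount in $(0,1)$ over each unit interval. Hence
\begin{align}\label{eq_s}
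s_j\triangleq2\big(\lfloor\Phi(j+1)\rfloor-\lfloor\Phi(j)\rfloor\big)-1,\qquad j\in\mathbb{Z},
\end{align}
takes values in $\{-1,1\}$. This sequence is our labeling. Its main property is stated next.

\begin{theorem}\label{thm_loc}
Let $\sigma=1$ and $B\geq1$. Let $f:\mathbb{R}\to[-B,B]$ be measurable with $\int_j^{j+1}f=s_j$ for all $j\in\mathbb{Z}$. Let $U_1,U_2,\ldots\in[-B,B]$ be the outputs of a fixed memoryless channel with inputs $X_1,X_2,\ldots$, whose mean output for input $x$ is $f(x)$. Then, for each $\theta\geq0$ and $i\geq1$, there is a function $\hat x_i$ of $U_1,\dots,U_i$ such that
\begin{align}
\E\left[|X_i-\hat x_i|^p\right]\leq C(B,p),\qquad\forall p\geq1,
\end{align}
where $C(B,p)<\infty$ depends only on $B$ and $p$.
\end{theorem}

The receiver will measure the local power of each carrier by correlating observations at a suitable lag. We prove two lemmas about this measurement, and then the theorem. In this section, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $B$, and $\|\cdot\|$ is the supremum norm.

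Let $P_t$ denote convolution with the $\mathcal N(0,t)$ density. For a given $k$, put
\begin{align}
L\triangleq2R^{2k},\qquad g\triangleq4^kL,\qquad\Delta\triangleq P_L-2P_{2L}+P_{3L},\qquad G_k\triangleq P_g(f\cdot\Delta f).
\end{align}
A sinusoid of angular frequency $u/R^k$ is multiplied by $e^{-4^ku^2}$ under $P_g$. Under $\Delta$ it is multiplied by
\begin{align}
\chi(u)\triangleq e^{-u^2}\big(1-e^{-u^2}\big)^2\leq\min\{u^4,e^{-u^2}\}.
\end{align}
Let $\gamma_k\triangleq\chi(1)a_k^2/2$, and note that $\chi(1)>0.14$.

\begin{lemma}\label{lem_bias}
For all $k\geq1$, $\left\|G_k/\gamma_k-A_k^2\right\|\leq2^{-38}+C2^{-k}$.
\end{lemma}
\begin{Proof}
We first replace $f$ by $\phi$. For integer $j$, $\int_0^j(f-\phi)=2\lfloor\Phi(j)\rfloor-2\Phi(j)$, so $f-\phi$ has a primitive bounded by $C$. Integrating by parts, for smooth $h$,
\begin{align}\label{eq_parts}
\left\|P_t\big((f-\phi)h\big)\right\|\leq C\big(\|h'\|+\|h\|/\sqrt t\big).
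\end{align}
Write $f\,\Delta f-\phi\,\Delta\phi=f\,\Delta(f-\phi)+(f-\phi)\Delta\phi$. For the first term use (\ref{eq_parts}) with $h=1$ and $t=L,2L,3L$. For the second use it with $t=g$ and $h=\Delta\phi$, for which $\|h\|\leq4$ and $\|h'\|\leq4/\sqrt L$. This gives
\begin{align}
\left\|G_k-P_g(\phi\,\Delta\phi)\right\|=O(R^{-k})=O(\gamma_k2^{-k}).
\end{align}

Each $\phi_j$ is a trigonometric polynomial whose coefficients have absolute sum $3$. Its frequencies have magnitudes $R^{-j}$ and $R^{-j}(1\pm\xi_j)$, where $\xi_j\triangleq2\pi R^j/M_{\lceil j/2\rceil}\leq2\pi2^{-5j}\leq1/2$. We split the absolutely convergent sum $P_g(\phi\,\Delta\phi)=\sum_{j,l}a_ja_lP_g(\phi_j\,\Delta\phi_l)$ into four parts.

{\it (a) $j=l=k$.} Since $\chi$ is Lipschitz, $\Delta\phi_k=\chi(1)\phi_k+O(\xi_k)$. Also $2\phi_k^2=A_k^2+A_k^2\cos(2x/R^k)$. The first summand has frequencies at most $2\xi_kR^{-k}$, so $P_g$ changes it by $O(4^k\xi_k^2)$. The second has frequencies at least $R^{-k}$, so $P_g$ reduces it to $O(e^{-4^k})$. This part therefore equals $\gamma_k(A_k^2+O(2^{-k}))$.

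{\it (b) $j\neq l$ and $\min\{j,l\}\leq k$.} All frequencies of $\phi_j\,\Delta\phi_l$ have magnitude at least $R^{-k}(\frac12-\frac3{2R})\geq R^{-k}/4$. These terms total at most $e^{-4^k/16}=O(\gamma_k2^{-k})$ in absolute value.

{\it (c) $j=l<k$.} Using $\chi(u)\leq e^{-u^2}$, these terms total at most $9a_k^2\sum_{r\geq1}4^re^{-R^{2r}/4}\leq a_k^2R^{-4}$.

{\it (d) $j,l>k$.} Using $\chi(u)\leq u^4$ and $\sum_{j>k}a_j=a_k$, these terms total at most $9a_k^2(\frac{3}{2R})^4\leq46a_k^2R^{-4}$.

Since $47a_k^2R^{-4}\leq2^{-38}\gamma_k$, the lemma follows.
\end{Proof}

We now define the measurement of $A_k(X_i)$. It has $64^k$ rounds of $g+3L$ samples each, and so spans
\begin{align}\label{eq_tau}
\tau_k\triangleq64^k(g+3L)\leq4\cdot2^{32k}\leq4\cdot16^{-m}M_m^2,\qquad m=\lceil k/2\rceil,
\end{align}
samples. For $i\geq\tau_k$ and $0\leq r<64^k$, round $r$ starts at $i_r\triangleq i-\tau_k+r(g+3L)$ and produces
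\begin{align}
V_r\triangleq U_{i_r+g}\left(U_{i_r+g+L}-2U_{i_r+g+2L}+U_{i_r+g+3L}\right).
\end{align}
Let $\bar V$ be the average of the $V_r$'s, and let $\hat A_k\triangleq\sqrt{\max\{\bar V/\gamma_k,0\}}$. Put $\kappa\triangleq2^{-35}$.

\begin{lemma}\label{lem_read}
If $\tau_k\leq\min\{i,1/\theta\}$, then $\PP\big(|\hat A_k-A_k(X_i)|>\kappa\big)\leq Ce^{-c4^k}$.
\end{lemma}
\begin{Proof}
By enlarging $C$, we may assume that $k$ is so large that the bound in Lemma~\ref{lem_bias} is at most $\kappa/3$.

Suppose first that on $[i-\tau_k,i]$ the path is a Wiener process with an arbitrary starting point. Given the path and the observations up to time $i_r$, the mean of $V_r$ is $G_k(X_{i_r})$. Moreover, $V_r$ is known by the start of the next round, and $|V_r|\leq4B^2$. By the Azuma--Hoeffding inequality, $\bar V$ is within $\kappa\gamma_k/3$ of the average of the $G_k(X_{i_r})$'s, except with probability $2\exp(-c\,64^k\gamma_k^2)$. This is of the required form because $\gamma_k^2$ is a constant multiple of $16^{-k}$.

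Next, $A_k^2$ has Lipschitz constant at most $12\pi/M_m$, where $m=\lceil k/2\rceil$. By (\ref{eq_tau}) and the reflection principle, the path stays within $\kappa M_m/(36\pi)$ of $X_i$ throughout the window, except with probability $Ce^{-c16^m}\leq Ce^{-c4^k}$. In that case $|A_k^2(X_{i_r})-A_k^2(X_i)|\leq\kappa/3$ for all $r$. Adding the three errors gives $|\bar V/\gamma_k-A_k^2(X_i)|\leq\kappa$. As $A_k\geq1$, this implies $|\hat A_k-A_k(X_i)|\leq\kappa$.

Now let $\theta>0$. By Girsanov's theorem and It\^o's formula, given $X_{i-\tau_k}=x$, the law of the path on the window has density
\begin{align}
\exp\Big(\frac\theta2\big(x^2-X_i^2+\tau_k\big)-\frac{\theta^2}2\int_{i-\tau_k}^iX_t^2\,dt\Big)\leq e^{(\theta x^2+1)/2}
\end{align}
with respect to the Wiener law started at $x$. The law of the observations given the path is the same in both cases. Since $X_{i-\tau_k}$ is centered Gaussian with variance at most $1/(2\theta)$, the right hand side has mean at most $\sqrt{2e}$. The Wiener bound was uniform in $x$, so it holds for the OU process with this extra factor.
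\end{Proof}

\noindent{\bf Proof of Theorem~\ref{thm_loc}:}
Let $\mu$ be the smallest $m\geq1$ with $\tau_{2m}>\min\{i,1/\theta\}$, and set $z_\mu=0$. For $m=\mu-1,\dots,1$, let $\alpha_m$ be the polar angle of the point $(\hat A_{2m-1}-2,\hat A_{2m}-2)$, and let $z_m$ be a point of $\frac{\alpha_m}{2\pi}M_m+M_m\mathbb{Z}$ nearest to $z_{m+1}$. The estimate is $\hat x_i\triangleq z_1$. Whatever the observations are,
\begin{align}\label{eq_step}
|z_m-z_{m+1}|\leq M_m/2.
\end{align}

Call level $m<\mu$ {\it good} if $\hat A_{2m-1}$ and $\hat A_{2m}$ are both within $\kappa$ of their targets. The angle error is then at most $\arcsin(\sqrt2\kappa)\leq\pi\kappa$, so some point of $\frac{\alpha_m}{2\pi}M_m+M_m\mathbb{Z}$ is within $\kappa M_m/2=M_{m-1}/4$ of $X_i$. Call level $\mu$ good if $|X_i|\leq M_{\mu-1}/4$. Every level $m\leq\mu$ is bad with probability at most $Ce^{-c16^m}$. For $m<\mu$ this is Lemma~\ref{lem_read}. For $m=\mu$ it is a Gaussian tail bound, since (\ref{eq_v}) and (\ref{eq_tau}) give $\mathrm{Var}(X_i)<\tau_{2\mu}\leq4\cdot16^{-\mu}M_\mu^2$.

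If $|z_{m+1}-X_i|\leq M_m/4$ and level $m$ is good, then the point just described is at distance less than $M_m/2$ from $z_{m+1}$. It is therefore selected, and $|z_m-X_i|\leq M_{m-1}/4$. This leaves three cases. If all levels are good, the final error is at most $1/4$. If the highest bad level is $m<\mu$, then by (\ref{eq_step}) the error is at most $M_m/4+\sum_{l=1}^mM_l/2\leq M_m$. If level $\mu$ is bad, the error is at most $|X_i|+M_{\mu-1}\leq5|X_i|$. Using the Cauchy--Schwarz inequality in the last case,
\begin{align}
\E\left[|X_i-\hat x_i|^p\right]\leq1+C'(B,p)\sum_{m\geq1}2^{34mp}e^{-c16^m}<\infty,
\end{align}
and this bound does not involve $i$ or $\theta$. $\blacksquare$
\medskip

Level $m$ is read from a window whose length depends only on $m$, and no earlier estimate is reused. {\it Errors therefore do not propagate.} No periodic quantizer can give bounded error when $\theta=0$. Indeed, even given all samples exactly modulo the period, the increments are conditionally independent, each with the same positive expected conditional variance, so the MMSE grows linearly in $i$.

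\section{The One-Bit Scheme: Order-Optimal Solution of Problem (\ref{opt_all})}\label{sec_one}

Let $b_+$ and $b_-$ be channel inputs attaining the maximum in (\ref{eq_H}). The {\it one-bit scheme} is the just-in-time FR scheme (\ref{eq_jit})--(\ref{eq_est}) with
\begin{align}
\ell=1,\qquad n=\Big\lceil\frac1{4H}\Big\rceil,\qquad q(x)=s_{\lfloor x/(\sigma\sqrt T)\rfloor},
\end{align}
in which the message $\pm1$ is sent by repeating $b_\pm$ a total of $n$ times. The transmitter does not depend on $\theta$.

\begin{theorem}\label{thm_one}
Let $\lambda(t)\triangleq\sigma^2\min\left\{t,\ 1/\theta,\ \beta+T_b/H\right\}$. There is a universal constant $C_0$ such that, for every channel with $H>0$, all $\sigma,T_b>0$ and all $\theta,\beta,t\geq0$, the error of the one-bit scheme satisfies
\begin{align}
\frac{\lambda(t)}{80}\leq\mse^*(t)\leq\mse(t)\leq C_0\lambda(t).
\end{align}
\end{theorem}
\begin{Proof}
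The middle inequality holds because the one-bit scheme belongs to the benchmark class.

For the upper bound, let $Q_\pm$ be the laws of the $n$ outputs under the two messages. Then
\begin{align}
\sum\min\{Q_+,Q_-\}\leq\sum\sqrt{Q_+Q_-}=(1-H)^n\leq e^{-1/4}<4/5.
\end{align}
Hence the set $E\triangleq\{Q_+>Q_-\}$ has probabilities $p_\pm\triangleq Q_\pm(E)$ with $p_+-p_-\geq1/5$. Let $I_i$ be the indicator that the $i$th output block lies in $E$, and let
\begin{align}
U_i\triangleq\frac{2I_i-p_+-p_-}{p_+-p_-}.
\end{align}
Then $|U_i|\leq10$, and the conditional mean of $U_i$ is the $i$th message. By Remark~\ref{rmk_scale} and Theorem~\ref{thm_loc} with $f(x)=s_{\lfloor x\rfloor}$, the first $i$ blocks give an estimate of $X_{S_i}$ with mean square error at most $C(10,2)\sigma^2T$. For $D_i\leq t<D_{i+1}$, multiply this estimate by $e^{-\theta(t-S_i)}$. Since $t-S_i\leq3T$, the error becomes at most $(C(10,2)+3)\sigma^2T$. The estimate (\ref{eq_est}) does no worse. It also has $\mse(t)\leq v(t)$, which covers $t<D_1\leq3T$. The bound now follows from (\ref{eq_v}) and $T\leq\beta+2T_b/H$.

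For the lower bound we use Le Cam's two-point method, see, e.g., \cite{tsybakov}. Fix any scheme in the benchmark class, and let $u\triangleq\min\{t,1/\theta,\beta+T_b/(2H)\}$. Let $X'$ be a copy of the source that equals $X$ up to time $t-u$ and is driven by independent noise afterwards. Condition on $(\Omega,X,X')$, and let $Q$ and $Q'$ be the laws of the output string usable at time $t$ when the source is $X$ and $X'$, respectively.

Since timing is signal-independent, the possible strings are the leaves of one finite tree, whose internal nodes are channel uses. At a node with $t_j\leq t-u$ the two inputs coincide. Along any branch, the other nodes occupy disjoint intervals of length $T_b$ inside $[t-u,t-\beta]$, so there are at most $\lfloor1/(2H)\rfloor$ of them. By (\ref{eq_H}) and induction from the leaves,
\begin{align}
\sum\sqrt{QQ'}\geq(1-H)^{\lfloor1/(2H)\rfloor}\geq1/2.
\end{align}
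The Cauchy--Schwarz inequality then gives $\sum\min\{Q,Q'\}\geq\frac12(\sum\sqrt{QQ'})^2\geq1/8$. For every real $z$, $(X_t-z)^2+(X_t'-z)^2\geq(X_t-X_t')^2/2$. The two conditional mean square errors therefore sum to at least $(X_t-X_t')^2/16$. Since $\E[(X_t-X'_t)^2]=2v(u)$, averaging yields $\mse(t)\geq v(u)/16\geq0.43\,\sigma^2u/16\geq\lambda(t)/80$.
\end{Proof}

Theorem~\ref{thm_one} shows that $\beta+T_b/H$ acts as the {\it effective age} of the link. Transmitter memory, feedback, and every further quantization bit can together improve on the one-bit scheme by at most the factor $80C_0$. For a binary symmetric channel with crossover probability $\epsilon$, we have $H=1-2\sqrt{\epsilon(1-\epsilon)}$. The two channels studied in \cite{arafa-isit}, $\epsilon=0.1$ and $\epsilon=0.4$, give $(\ell,n)=(1,1)$ and $(1,13)$, respectively, for every $\theta$.

\section{The $\ell$-Bit Scheme: High-Resolution Solution of Problem (\ref{opt_q})}\label{sec_hr}

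When $\ell$ is large, the labeling can be carried by a vanishing fraction of the messages. Its large constant then drops out of the leading term. Let
\begin{align}
\mathcal D_\ell\triangleq\frac{4\ln2}3\,\ell\,2^{-2\ell}\sigma^2T.
\end{align}

\begin{theorem}\label{thm_hr}
The following hold as $\ell\to\infty$.
\begin{enumerate}
\item There are fixed $\ell$-bit quantizers $q_\ell$, depending only on $\ell$ and $\sigma\sqrt T$, with $d_i(q_\ell)\leq(1+o(1))\mathcal D_\ell$, uniformly over $i\geq1$ and $0\leq\theta T\leq1$.
\item Every fixed $\ell$-bit quantizer has $d_i(q)\geq(1-o(1))\mathcal D_\ell$, uniformly over $q$, $i\geq\ell^3$ and $0\leq\theta T\leq\ell^{-3}$.
\end{enumerate}
\end{theorem}
\begin{Proof}
Take $\sigma=T=1$ and $N\triangleq2^\ell$, so that $\mathcal D_\ell=\frac43N^{-2}\ln N$. Fix $\eta\in(0,1/2)$. In each part we prove the claim up to a factor that tends to $1$ as $\eta\to0$. Letting $\eta$ decrease slowly enough with $\ell$ then gives the theorem.

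{\it Part 1: the quantizer.} Let
\begin{align}
B\triangleq\lceil1/\eta\rceil,\qquad K\triangleq\lceil N^\eta\rceil,\qquad\Pi\triangleq\big\lceil\sqrt{(16+40\eta)\ln N}\big\rceil.
\end{align}
Let $\Lambda$ be the largest multiple of $BK$ with $\Pi\Lambda(1+2/B)\leq N$. Since $\Pi BK=o(N)$, the two sides of this inequality have ratio $1-o(1)$. Let $\nu(x)\triangleq\lfloor\Lambda x\rfloor$ be the index of $x$ in a uniform grid. The message $q(x)$ consists of:
\begin{itemize}
\item the residue of $\nu(x)$ modulo $\Pi\Lambda$;
\item the bit $s_{\lfloor x\rfloor}$, if $\nu(x)\equiv1\pmod B$;
\item the residue of $\nu(x)$ modulo $K\Pi\Lambda$, if $\nu(x)\equiv0\pmod{BK}$. We call such a sample a {\it marker}.
\end{itemize}
The first item determines which of the other two is present, and they are never both present. Each adds at most $\Pi\Lambda/B$ messages, so there are at most $N$ messages in total.

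{\it Part 1: the estimator.} Let $U_j\triangleq Bs_{\lfloor X_j\rfloor}$ if $\nu(X_j)\equiv1\pmod B$, and $U_j\triangleq0$ otherwise. This can be computed from $q(X_j)$. The condition holds on exactly a fraction $1/B$ of each unit interval, so Theorem~\ref{thm_loc} applies and gives a coarse estimate $\hat x_i$.

The receiver takes the latest marker, counting the known $X_0=0$ as one. To its residue it adds the successive differences of the first items up to time $i$, each reduced modulo $\Pi\Lambda$ to $(-\Pi\Lambda/2,\Pi\Lambda/2]$. This gives a guess of $\nu(X_i)$ modulo $K\Pi\Lambda$. Among the midpoints of the grid cells in that residue class, which are $K\Pi$ apart, it outputs one nearest to $\hat x_i$. The output is always within $K\Pi/2$ of $\hat x_i$. It is the midpoint of the true cell unless one of the following occurs:
\begin{itemize}
\item $F_1$: the latest marker precedes time $i-K^2$;
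\item $F_2$: $|X_j-X_{j-1}|\geq\Pi/2-1$ for some $j\geq1$ with $i-K^2<j\leq i$;
\item $F_3$: $|\hat x_i-X_i|>K$.
\end{itemize}

{\it Part 1: the error.} Given the past, each sample is Gaussian with variance in $[0.43,1]$, so its density is at least $1/4$ on the unit interval centered at its mean. The marker set has period $1$ and density $1/(BK)$. Hence $\PP(F_1)\leq(1-\frac1{4BK})^{K^2}\leq e^{-K/(4B)}$. Each increment is centered Gaussian with variance $(1-e^{-\theta})^2v(j-1)+v(1)\leq1$, and so
\begin{align}
\PP(F_2)\leq2K^2e^{-(\Pi/2-1)^2/2}=N^{-2-3\eta+o(1)}.
\end{align}
The error is at most $K\Pi$ outside $F_3$, and at most $\Pi|\hat x_i-X_i|$ on $F_3$. With $p=2+3/\eta$, the three events therefore contribute at most
\begin{align}
(K\Pi)^2\big(\PP(F_1)+\PP(F_2)\big)+\Pi^2C(B,p)K^{2-p}=o(N^{-2})
\end{align}
to the mean square error. Since $v(i)\geq0.43$, the density of $X_i$ has uniformly bounded total variation. The mean square distance from $X_i$ to the midpoint of its cell is thus $(1+O(1/\Lambda))/(12\Lambda^2)$. Altogether,
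\begin{align}
d_i(q)\leq(1+o(1))\frac{\Pi^2(1+2/B)^2}{12N^2}\leq(1+o(1))(1+2\eta)^2\big(1+\tfrac52\eta\big)\mathcal D_\ell.
\end{align}

{\it Part 2: reduction to one sample.} Reveal $X_{i-1}$ to the receiver. By the Markov property, the earlier messages can then be dropped. By Gaussian regression, a multiple of $X_{i-1}$ equals $X_i$ plus independent Gaussian noise of variance $e^{2\theta}v(1)v(i)/v(i-1)\geq e^{2\theta}v(1)\geq1$. Lowering this variance to $1$ can only help. It therefore suffices to consider estimators $F(q(X_i),X_i+Z)$, where $Z$ is an independent standard Gaussian, whose density we denote by $\rho$. The error of such an estimator is $\E[\mathcal E(X_i)]$, where
\begin{align}
\mathcal E(x)\triangleq\int\rho(y-x)\big(x-F(q(x),y)\big)^2dy.
\end{align}
We claim that every interval $I$ of length $\ell$ satisfies
\begin{align}\label{eq_claim}
\int_I\mathcal E(x)\,dx\geq(1-\eta-o(1))\,\ell\,\mathcal D_\ell.
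\end{align}
To see that this is enough, tile $\mathbb{R}$ by such intervals. The density of $X_i$ has total variation $O(\ell^{-3/2})$, because $v(i)\geq0.43\,\ell^3$. Replacing it by its infimum on each tile therefore removes mass $O(\ell^{-1/2})$, and (\ref{eq_claim}) gives $\E[\mathcal E(X_i)]\geq(1-\eta-o(1))\mathcal D_\ell$.

{\it Part 2: proof of (\ref{eq_claim}).} We may assume $\int_I\mathcal E\leq\ell\mathcal D_\ell$. Then the set $I_0\triangleq\{x\in I:\mathcal E(x)\leq\ell\mathcal D_\ell\}$ has measure at least $\ell-1$. Let $\Pi_0\triangleq\sqrt{16(1-\eta)\ln N}$. Call $x,x'\in I_0$ {\it related} if $q(x)=q(x')$ and $|x-x'|\leq\Pi_0$. For related points, integrating only over those $y$ within $1/2$ of $(x+x')/2$ gives
\begin{align}
2\ell\mathcal D_\ell\geq\mathcal E(x)+\mathcal E(x')\geq\rho\Big(\frac{\Pi_0+1}2\Big)\frac{(x-x')^2}2=N^{-2+2\eta-o(1)}(x-x')^2.
\end{align}
Thus related points are within $\delta=N^{-\eta+o(1)}$ of each other. For large $\ell$ we have $2\delta\leq\Pi_0$, so being related is an equivalence relation, and its classes have diameter at most $\delta$. Distinct classes with the same message are at least $\Pi_0$ apart. Hence there are at most $N(1+\ell/\Pi_0)$ classes.

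Let $S$ be a class, with Lebesgue measure $|S|$, and let $x_S\in S$. For every real $z$, $\int_S(x-z)^2dx\geq|S|^3/12$. Since $q$ is constant on $S$,
\begin{align}
\int_S\mathcal E\geq\frac{|S|^3}{12}\int\rho\big(|y-x_S|+\delta\big)dy\geq(1-\delta)\frac{|S|^3}{12}.
\end{align}
Summing over the classes, and using H\"older's inequality and $\Pi_0=o(\ell)$,
\begin{align}
\int_I\mathcal E\geq\frac{(1-\delta)(\ell-1)^3}{12N^2(1+\ell/\Pi_0)^2}=(1-o(1))\frac{\ell\,\Pi_0^2}{12N^2},
\end{align}
which is (\ref{eq_claim}).
\end{Proof}

The steady state variance $\sigma^2/2\theta$ in the quantization error of \cite{arafa-isit} is thus replaced by $\frac{4\ln2}3\ell\sigma^2T$, which does not depend on $\theta$. Relative to the $2^{-2\ell}\sigma^2T$ scaling of predictive quantization \cite{gray-neuhoff}, a memoryless transmitter costs $\frac12\log_2\ell+O(1)$ bits per sample. A gap that grows with the rate is known for nested lattice quantizers with {\it given} side information \cite{liu}. Here the converse covers all measurable quantizers, and the side information is recovered from the messages themselves over an unbounded horizon. The converse uses only the quantizer applied at time $i$, so changing quantizers on a preset schedule does not improve the leading term.

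\section{Discussion: Is Receiver Memory Alone Enough?}

Our schemes differ from \cite{arafa-isit} in two ways: the receiver has memory, and the quantizer reuses its messages along the line. We now show that the second change is needed. An MMSE scalar quantizer has interval cells, and in both IIR and FR a message is at least $nT_b\geq\ell T_b$ old when it is used. The next result covers all such systems, for any code, any feedback-driven waiting policy and any estimator, even over a noiseless binary channel.

\begin{theorem}\label{thm_int}
Let $0<\theta T_b\leq1/2$ and $t\geq2/\theta$. Let $q$ be a fixed $\ell$-bit quantizer whose cells are intervals, and let $\hat X_t$ be a function of $(q(X_u),\,u\leq t-\ell T_b)$ and of randomness independent of the source. Then, for universal constants $c_1,c_2>0$,
\begin{align}
\mse(t)\geq c_1\sigma^2\max\Big\{\frac{2^{-2\ell}}\theta,\ \min\Big\{\ell T_b,\frac1\theta\Big\}\Big\}\geq c_2\,\sigma^2T_b\log\frac1{\theta T_b}.
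\end{align}
\end{theorem}
\begin{Proof}
The delay alone gives $\mse(t)\geq v(\min\{\ell T_b,t\})$, which by (\ref{eq_v}) yields the second term in the maximum.

For the first term, let $J\triangleq2^\ell$, $u\triangleq2^{-13}/(\theta J^2)$ and $r\triangleq\sigma/(8J\sqrt\theta)$. Let $X'$ branch off from $X$ at time $t-u$, as in the proof of Theorem~\ref{thm_one}. We exclude three events, each of probability at most $1/4$.
\begin{itemize}
\item $X_{t-u}$ is within $r$ of a cell boundary. Its density is at most $\sqrt\theta/\sigma$, so this has probability at most $2rJ\sqrt\theta/\sigma=1/4$.
\item One of the two paths moves by $r$ or more from $X_{t-u}$ during $[t-u,t]$. By Doob's inequality, the maximal displacement of each has second moment at most $8\sigma^2u+\theta\sigma^2u^2\leq9\sigma^2u$. So this has probability at most $18\sigma^2u/r^2\leq1/4$.
\item $|X_t-X'_t|\leq\sigma\sqrt u/4$. The difference is Gaussian with variance at least $0.86\,\sigma^2u$, so this has probability at most $1/4$.
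\end{itemize}
Outside these events the two paths have the same quantized record, and hence the same estimate when the same randomness is used, while their endpoints differ by more than $\sigma\sqrt u/4$. Therefore $2\,\mse(t)\geq\frac14\cdot\frac12\cdot\frac{\sigma^2u}{16}$, which gives the first term.

Finally, let $w\triangleq1/(\theta T_b)\geq2$. If $\ell\leq\frac14\log_2w$, then $2^{-2\ell}w\geq\sqrt w\geq\ln w$. Otherwise $\min\{\ell,w\}\geq\frac14\log_2w$.
\end{Proof}

Fix the channel, $T_b$ and $\beta$, and let $\theta\to0$. In the model of \cite{arafa-isit}, the MMSE at age $a$ is at most $\sigma^2(2^{-2\ell}/2\theta+a)$. FR with $\ell=\lceil\frac12\log_2(1/(\theta T_b))\rceil$ and a reliable code of length $O(\ell)$ therefore already attains the order $\log(1/\theta)$ from the latest message. By Theorem~\ref{thm_int}, once $\ell$ and $n$ are optimized, older messages gain at most a bounded factor in that model. This answers the question in \cite[footnote~3]{arafa-journal} at the level of scaling. With the labeling (\ref{eq_s}), on the other hand, the error stays bounded as $\theta\to0$, using a single bit.

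We have not determined the best value of $C_0$. The value given by our proof is astronomically large, so the proved advantage over interval quantizers applies only to extremely slow processes. We have also charged the receiver the same time $\beta$ per message as in \cite{arafa-isit}, although it computes more. Finding a labeling with a small constant remains open.

\end{document}
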